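# Optimal regret for online ranking with fairness of exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system that shares exposure fairly must optimize an objective coupling all its users, while serving them one at a time. Usunier, Do and Dohmatob (2022) introduced the online Frank-Wolfe algorithm OFFR for this task. They proved a regret of $O(1/\sqrt t)$ and expected this bound to be unimprovable. We prove that the same algorithm has regret $O(1/t)$ on every instance of their three fairness objectives. User activities are unknown, the optimum may be degenerate or non-unique, and the gradients may be biased by $O(1/\sqrt t)$. We also study rates that are uniform over instances. For two-sided fairness and quality-weighted exposure we obtain $O(\ln t/t)$, which is minimax optimal over a class containing both. For balanced exposure, no algorithm has a uniform rate better than $1/\sqrt t$.

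**Keywords:** fairness, online ranking, Frank-Wolfe, regret bounds

## 1 Introduction

A ranking serves its user, but it also divides attention among item producers. Fairness of exposure accounts for both effects through a concave objective of the exposures of all items to all users. OFFR [1] optimizes such objectives at the cost of one top-$k$ sort per request.

Its known analysis pays $1/\sqrt t$ twice. The gradients use estimated user activities, and each user's average moves with a random step size, the inverse of their number of visits. Usunier et al. regarded the second cost as unavoidable, even with exact gradients, and left lower bounds open.

This paper shows that for their objectives both costs are of second order, so that the regret is $O(1/t)$. The proof has two ingredients:

1. Record, at each step, the ranking that *every* user would receive if they arrived. The averages of these rankings form a batch Frank-Wolfe sequence with deterministic step sizes. All the randomness becomes a gradient error of order $1/\sqrt t$.
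2. On a polytope, such an error displaces the iterates by only $O(1/\sqrt t)$ in the directions where the objective is curved. We prove this with a Lyapunov function inspired by the perceptron cycling theorem [2, 3].

The closest guarantees for concave online allocation lose a logarithmic factor [4, 5] or need the arrival distribution [6]. The recent $O(1/t)$ rate for deterministic Frank-Wolfe with step $1/t$ [7] assumes a condition that forces a unique optimum. Our main theorem has none of these restrictions.

Sec. 2 recalls the framework and Sec. 3 states the upper bounds. Sec. 4 applies them to the three objectives, and Sec. 5 gives lower bounds. Related work and limitations follow in Secs. 6 and 7. The proofs are in the appendices.

## 2 Fairness of exposure in rankings

The model and the objectives are those of [1].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$.

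### 2.1 Recommendation framework

There are $n$ users and $m$ items, with known values $\mu_{ij}\in[0,1]$. The user activities form a probability vector $w$ with positive entries. A top-$k$ ranking gives exposure $b_r$ to the item at rank $r$, where $1\ge b_1\ge\dots\ge b_k\ge0$.

Let $\mathcal E\subset[0,1]^m$ be the finite set of resulting exposure vectors, $\overline{\mathcal E}$ its convex hull, and $B=\|b\|_1$. A matrix $\pi\in\Pi=\overline{\mathcal E}^{\,n}$ determines user utilities $u_i=\langle\mu_i,\pi_i\rangle$ and item exposures $v=\sum_iw_i\pi_i$.

### 2.2 Fairness objectives

Fix $\beta,\eta>0$.

**Two-sided fairness.** Let $\psi_\alpha(x)=\operatorname{sign}(\alpha)(\eta+x)^\alpha$ for $\alpha\ne0$, and $\psi_0(x)=\ln(\eta+x)$. For $\alpha_1,\alpha_2<1$,
$$f_w(\pi)=\sum_iw_i\psi_{\alpha_1}(u_i)+\frac\beta m\sum_j\psi_{\alpha_2}(v_j).$$

**Quality-weighted exposure.** With $q=\sum_iw_i\mu_i$ and $\bar q=\frac1m\sum_jq_j$,
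$$f_w(\pi)=\sum_iw_iu_i-\beta\sqrt{\eta+\tfrac1m\|\bar qv-Bq\|^2}.$$

**Balanced exposure.** For each user group $s$, let $v_{j|s}=\sum_{i\in s}w_i\pi_{ij}/\sum_{i\in s}w_i$, and let $v_{j|\rm avg}$ be its mean over groups. Then
$$f_w(\pi)=\sum_iw_iu_i-\frac\beta m\sum_j\sqrt{\eta+\sum_s(v_{j|s}-v_{j|\rm avg})^2}.$$

## 3 Faster rates for online ranking

### 3.1 Online ranking with OFFR

Users $i^{(1)},i^{(2)},\dots$ arrive i.i.d. from the unknown law $w$, and user $i^{(t)}$ receives $e^{(t)}\in\mathcal E$. Let $c_i^{(t)}$ count the visits of $i$, and put $\hat w^{(t)}=c^{(t)}/t$. Let $\pi_i^{(t)}$ be the average vector received by $i$. It equals an initial value $\pi_i^{(0)}\in\overline{\mathcal E}$ until the first visit. With $f=f_w$ and a fixed maximizer $\pi^*$, the regret is
$$R^{(t)}=f(\pi^*)-\mathbb E f(\pi^{(t)}).$$

**Assumptions.** As in [1], $f$ is concave and differentiable. The normalized gradient $g_i=g_{w,i}=w_i^{-1}\partial f/\partial\pi_i$ satisfies $\|g_i\|_\infty\le G_i$ and is $L_i$-Lipschitz in $\pi_i$. Let $G=\max_iG_i$.

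OFFR uses score vectors $\hat g_i^{(t)}$, determined (possibly at random) before $i^{(t)}$ is drawn. It plays $e^{(t)}=\hat e^{(t)}_{i^{(t)}}$, where
$$\hat e_i^{(t)}\in\arg\max_{e\in\mathcal E}\langle\hat g_i^{(t)},e\rangle .$$
The *plug-in* scores are $g_{\hat w^{(t-1)},i}(\pi^{(t-1)})$, extended by continuity when possible and arbitrary otherwise. The main theorem of [1] states that if
$$\mathbb E\|\hat g_i^{(t)}-g_i(\pi^{(t-1)})\|_\infty\le D_i/\sqrt t\quad\text{for all }i,t,\tag{1}$$
then
$$R^{(t)}\le2B\sum_i(L_i+G_i)\frac{1+\ln t}t+\frac{6B\sum_i\sqrt{w_i}(G_i+D_i)}{\sqrt t}.\tag{2}$$

### 3.2 A regret of order $1/t$

We call $f$ *curved* if $f(\pi)=\langle\omega,\pi\rangle+h(A\pi)$ on $\Pi$, where $A$ is linear and $h:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly concave with $L$-Lipschitz gradient. The map $A$ may have a large kernel, so $f$ need not be strictly concave. Define the gaps
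$$\delta_i(x)=\langle g_i(\pi^*),\pi_i^*-x\rangle,\qquad \Delta=\min\big(\{1\}\cup\{w_i\delta_i(e):i\in[n],\ e\in\mathcal E,\ \delta_i(e)>0\}\big).$$
Since $\mathcal E$ is finite, $\Delta>0$ on every instance, including instances with ties.

**Theorem 1.** *Let $f$ be curved, and put $\varepsilon_t=\min\{1,\max_i\|\hat g_i^{(t)}-g_i(\pi^{(t-1)})\|_\infty\}$. Suppose that*
$$\Big\|\max_{T\le t<2T}\varepsilon_t\Big\|_{L^4}\le\frac D{\sqrt T}\quad\text{for all }T\ge1.\tag{3}$$
*Then OFFR satisfies, for all $t\ge1$,*
$$R^{(t)}\le\frac K{\Delta\,t},$$
*where $K$ depends only on $\mathcal E,n,A,\lambda,L,G,D$ and a lower bound on $\min_iw_i$.*

The proof is in App. A. Condition (3) restricts only the size of the errors, so they may be biased or adversarial. Sec. 4 shows that both hypotheses hold automatically for the three objectives with plug-in scores.

### 3.3 Bounds without curvature

Under exactly the hypotheses of [1], the term $G_i/\sqrt t$ can be removed from (2).

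**Theorem 2.** *Under (1), OFFR satisfies*
$$R^{(t)}\le6B\sum_i(L_i+20G_i)\frac{1+\ln t}t+\frac{22B\sum_iw_iD_i}{\sqrt t}.$$

With exact gradients, the regret is therefore $O(\ln t/t)$ for every objective covered by [1]. The proof is in App. B.

The remaining term disappears when the activities enter only through averages. For a differentiable concave $\varphi$ on a convex set, let
$$\mathrm{Br}_\varphi(x,y)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle-\varphi(x).$$
We call $\varphi$ *$C$-smooth* if, for all $x,y,a,a'$ in its domain,
$$\langle\nabla\varphi(x)-\nabla\varphi(y),a-a'\rangle^2\le2C\,\mathrm{Br}_\varphi(x,y).\tag{4}$$
If $\varphi$ extends to a concave function on the whole space with $L$-Lipschitz gradient, then (4) holds with $C=L\cdot\mathrm{diam}^2$, by (7) below. For $\kappa\in(0,1]$, we call $\varphi$ *$\kappa$-symmetric* if $\mathrm{Br}_\varphi(y,x)\ge\kappa\,\mathrm{Br}_\varphi(x,y)$ for all $x,y$. This is the symmetry coefficient of [8].

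A family of objectives is *aggregative* if, for every probability vector $w'$,
$$f_{w'}(\pi)=\sum_{i=1}^nw_i'\varphi_i(\pi_i)+\varphi_0\Big(\sum_{i=1}^nw_i'A_i\pi_i\Big)+\rho(w').$$
Here the $A_i$ are affine maps from $\overline{\mathcal E}$ into the convex domain $\mathcal X$ of $\varphi_0$, and $\varphi_i$ is concave and $C_i$-smooth for $0\le i\le n$. Put $C=\sum_{i=0}^nC_i$ and $M=2BG+\frac12\max_{i\ge1}C_i$.

**Theorem 3.** *For an aggregative family, OFFR with plug-in scores satisfies*
$$R^{(t)}\le\frac{n(2M+C_0)+C(1+\ln t)}t.\tag{5}$$
*If every $\varphi_i$ is also $\kappa$-symmetric, then for a universal constant $K_0$,*
$$R^{(t)}\le\frac{K_0}t\Big[n(M+C_0)+\frac C\kappa+C\ln\Big(2+\frac{C+M}\Delta\Big)\Big].\tag{6}$$

At the first step, $\nabla\varphi_0$ may be evaluated at any point of $\mathcal X$. The proof is in App. C.

## 4 Applications to the fairness objectives

**Proposition 4.**

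*(a) The three objectives of Sec. 2.2 are curved, and their plug-in scores satisfy (3).*

*(b) Two-sided fairness is aggregative, with*
$$C_i=B^2\|\psi''_{\alpha_1}\|_\infty\ \ (i\ge1),\qquad C_0=\tfrac{2\beta B}m\|\psi''_{\alpha_2}\|_\infty,\qquad\kappa=(1+B/\eta)^{\min(\alpha_1,\alpha_2)-2}.$$

*(c) Quality-weighted exposure is aggregative. With $\chi=(1+B^2/\eta)^{3/2}$,*
$$C_i=0\ \ (i\ge1),\qquad C_0=1728\,\beta mB^2\chi^2/\sqrt\eta,\qquad\kappa=1/(48\chi).$$

The proof is in App. D. Our scores follow the general plug-in rule of [1]. For quality-weighted exposure, this rule produces a factor $\bar q$ that is missing from their displayed Alg. 2.

In (b) we have $G\le\|\psi'_{\alpha_1}\|_\infty+\frac\beta m\|\psi'_{\alpha_2}\|_\infty$, and in (c) we have $G\le1+\beta$. Hence (5) is uniform in $w$ and $\mu$ in both cases.

**Corollary 5.** *OFFR with plug-in scores has the following regret.*

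| Objective | Bound of [1] | Every fixed instance | Worst case over $w,\mu$ |
|---|---|---|---|
| Two-sided | $O(1/\sqrt t)$ | $O(1/t)$ | $O(\ln t/t)$ |
| Quality-weighted | $O(1/\sqrt t)$ | $O(1/t)$ | $O(\ln t/t)$ |
| Balanced | $O(1/\sqrt t)$ | $O(1/t)$ | $\Omega(1/\sqrt t)$ for any algorithm (Thm. 6) |

**Computational complexity.** The algorithm is unchanged, so its time and memory costs are those of [1]. It does not use $\Delta$, $\kappa$ or a horizon.

## 5 Lower bounds

The next result, proved in App. E, covers every online algorithm, randomized or not, that knows everything except $w$.

**Theorem 6.**

*(a) For every $N\ge1$, there is a curved aggregative family with $n=2$, $m=3N$, $k=B=1$, $G\le2$, $C=8$ and $\kappa=1$ with the following property. For every algorithm and every $T$, some $w$ has $\Delta\ge(16N)^{-2}$ and*
$$R^{(t)}\ge2^{-14}\,\frac{\ln(1+\min\{T,N^2\})}t\quad\text{for all }t\ge T.$$

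*(b) There is a balanced exposure problem with $n=m=2$ such that, for every algorithm and every $t$, some $w\in[\frac14,\frac34]^2$ gives*
$$R^{(t)}\ge\frac1{64\sqrt t}=\frac1{256\,\Delta\,t}.$$

By (a), no algorithm achieves $o(1/t)$ on every instance, and the logarithms in (5) and (6) are both necessary. By (b), the factor $1/\Delta$ in Theorem 1 is necessary, since $K$ is bounded over those instances.

**The hypotheses of Theorem 1.** Neither can be dropped. Take $n=k=B=1$ and $m=2$, and write $x=\pi_{11}$.

- Let $f=x$, and swap the two scores with probability $t^{-1/2}$. Then $f$ is curved and (1) holds, but $R^{(t)}=\frac1t\sum_{s\le t}s^{-1/2}\ge t^{-1/2}$.
- Let $f=-(x-\frac12)^4$, and add $t^{-1/2}$ to the first score, so that (3) holds. Item 2 is shown at time $s$ only if $x^{(s-1)}\ge\frac12+(4\sqrt s)^{-1/3}$. Considering the last such time gives $x^{(t)}\ge\frac12+(4\sqrt t)^{-1/3}-\frac1t$ for $t\ge4$. Thus $R^{(t)}=\Omega(t^{-2/3})$.

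## 6 Related work

Agrawal and Devanur [4] obtain $O(\ln t/t)$ for a smooth concave function of an empirical average. Do et al. [9] analyze Frank-Wolfe in that model, with bandit feedback. Our bound (5) adapts this known telescoping argument. It additionally handles per-user averages and evaluation at the true activities. Theorem 1 and (6) remove the logarithm.

For generalized-mean welfare, Balseiro and Xia [6] obtain $O(1/t)$ with a known distribution. Yang, Kumar and Kroer [5] obtain $\tilde O(1/t)$ with an unknown one. Li and Zhang [10] obtain constant cumulative regret with a first-order method, for finite-horizon allocation with linear rewards and resource constraints. Theorem 6(a) sums squared estimation errors over time, a mechanism familiar from the multisecretary problem [11].

**Relationship to Frank-Wolfe algorithms.** Standard analyses charge gradient errors linearly in the objective [12]. Boundedness of greedy additive dynamics goes back to Block and Levin [2]. Amaldi and Hauser [3] made it quantitative using intersections of cylinders, and our Lemma 7 is a non-quadratic analogue of their construction. Cycling was applied to herding in [13], and herding is Frank-Wolfe on a quadratic [14].

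The closest work is by Harks. He proves a cycling bound for linear scores that is linear in the oracle error [15]. He uses it to obtain $O(1/t)$ convergence of deterministic Frank-Wolfe for monotone $C^1$ operators, and also discusses inexact oracles [7]. His operators need not be gradients, but their Jacobian must be coercive on the optimal face, which implies a unique solution. Uniqueness can fail in ranking, for example when two users have the same values. Theorem 1 allows this, needs no second derivatives, and covers random per-user updates.

## 7 Conclusion and discussion

OFFR attains the optimal order $1/t$ on every instance of the objectives for which it was designed. The worst-case rate depends on how the objective involves the activities. It is $\ln t/t$ for aggregative families, and no better than $1/\sqrt t$ for balanced exposure.

The constants leave room for improvement. The constant $K$ of Theorem 1 is exponential in $d$. Bound (6) avoids this for two of the objectives, but its constant for quality-weighted exposure grows with $m$, so (2) can be smaller at short horizons. Our lower bounds settle the dependence on $t$ and $\Delta$ over the classes considered. They do not settle the dependence on $n$ and $m$.

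## A Proof of Theorem 1

### A.1 Preliminary remarks

We use these four facts throughout the appendices.

**Smoothness.** A convex $\phi$ on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies the standard inequality
$$\|\nabla\phi(x)-\nabla\phi(z)\|^2\le2L\big[\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle\big].\tag{7}$$

**Gaps.** Optimality of $\pi^*$ on the product $\Pi$ gives $0\le\delta_i\le2BG$ on $\overline{\mathcal E}$. Put $\delta(\pi)=\sum_iw_i\delta_i(\pi_i)$ and $\ell_s=\mathbb E\,\delta_{i^{(s)}}(e^{(s)})$. Since $\delta_i$ is affine, every algorithm satisfies
$$\mathbb E\sum_i\hat w_i^{(t)}\delta_i(\pi_i^{(t)})=\frac1t\sum_{s\le t}\ell_s.\tag{8}$$
For OFFR, $\ell_s=\mathbb E\,\delta(\hat e^{(s)})$, where $\hat e^{(s)}=(\hat e_i^{(s)})_i\in\mathcal E^n$.

**Change of weights.** Let $H_t^2=\sum_i\big(\sqrt{\hat w_i^{(t)}}-\sqrt{w_i}\big)^2$. Then $\mathbb EH_t^2\le\sum_i\operatorname{Var}(\hat w_i^{(t)})/w_i\le n/t$. Cauchy-Schwarz gives $\frac12\|\hat w^{(t)}-w\|_1\le H_t$. For $z\in[0,Z]^n$, the inequality $(a+b)^2\le2a^2+2b^2$ gives
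$$\sum_iw_iz_i\le2\sum_i\hat w_i^{(t)}z_i+2ZH_t^2.\tag{9}$$
The same holds with $w$ and $\hat w^{(t)}$ exchanged.

**Thresholding.** Let $Y\ge0$ satisfy $\|Y\|_{L^4}\le a/\sqrt s$. For $\nu>0$,
$$\mathbb E[Y\mathbf 1\{Y\ge\nu\}]\le F(s):=\min\Big\{\frac a{\sqrt s},\frac{a^4}{\nu^3s^2}\Big\}.\tag{10}$$
The function $F$ is decreasing, and splitting at $s=a^2/\nu^2$ gives $\int_0^\infty F=3a^2/\nu$.

### A.2 Proof of the theorem

Below, $K$ denotes constants with the stated dependence, which may change between lines. Call a nonnegative process $(X_t)$ *small* if $\|\max_{T\le t<2T}X_t\|_{L^4}\le K/\sqrt T$ for all $T$.

**Step 1: a sequence with deterministic step sizes.** Let $\bar\pi^{(t)}=\frac1t\sum_{s\le t}\hat e^{(s)}\in\Pi$. For every user, including one not yet seen,
$$w_it\,(\pi_i^{(t)}-\bar\pi_i^{(t)})=\sum_{s\le t}(\mathbf 1\{i^{(s)}=i\}-w_i)\hat e_i^{(s)}-(c_i^{(t)}-w_it)\pi_i^{(t)}.$$
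The vector $\hat e_i^{(s)}$ is determined before $i^{(s)}$ is drawn. So each coordinate of the sum is a martingale with increments in $[-1,1]$, as is $c_i^{(t)}-w_it$. By the Azuma and Doob inequalities, their maxima up to time $2T$ are $O(\sqrt T)$ in $L^4$. Hence $\|\pi^{(t)}-\bar\pi^{(t)}\|$ is small.

**Step 2: approximate descent directions.** Let $\phi(y)=\mathrm{Br}_h(A\pi^*+y,A\pi^*)$. This function is $\lambda$-strongly convex, has $L$-Lipschitz gradient, and has minimum $\phi(0)=0$. Moreover,
$$f(\pi^*)-f(\pi)=\delta(\pi)+\phi(A(\pi-\pi^*)).\tag{11}$$
Put $y_t=A(\bar\pi^{(t)}-\pi^*)$, $\mathcal A=\{A(e-e'):e,e'\in\mathcal E^n\}$ and $\varrho=\max_{a\in\mathcal A}\|a\|$.

For $e'\in\mathcal E^n$, the choice of $\hat e_i^{(t+1)}$ and the bound on $g_i$ give
$$\langle g_i(\pi^{(t)}),e_i'-\hat e_i^{(t+1)}\rangle\le2B(1+G)\varepsilon_{t+1}.$$
Sum with weights $w_i$, then move the gradient from $\pi^{(t)}$ to $\bar\pi^{(t)}$:
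$$\langle\nabla f(\bar\pi^{(t)}),e'-\hat e^{(t+1)}\rangle\le\xi_t:=2B(1+G)\varepsilon_{t+1}+L\varrho\|A(\pi^{(t)}-\bar\pi^{(t)})\|.$$
The process $\xi_t$ is small by (3) and Step 1.

Write $\pi^*$ as a convex combination, with positive weights, of points $e'\in\mathcal E^n$. Each has $\delta(e')=0$, because $\delta$ is affine, nonnegative and zero at $\pi^*$. For these $e'$, (11) turns the last inequality into
$$\delta(\hat e^{(t+1)})+\langle\nabla\phi(y_t),A(\hat e^{(t+1)}-e')\rangle\le\xi_t.\tag{12}$$

**Step 3: the curved part.** Let $V$ be given by Lemma 7 below, and let $\tau=\lambda/L$. By (12) and Lemma 7(c), each of these $e'$ satisfies
$$V\big(y_t+\tfrac1tA(\hat e^{(t+1)}-e')\big)\le\max\{V(y_t),K(\xi_t+1/t)^2\}.$$
By convexity of $V$, the same holds with $\pi^*$ in place of $e'$. Now
$$y_{t+1}=\tfrac t{t+1}\big(y_t+\tfrac1tA(\hat e^{(t+1)}-\pi^*)\big),$$
so Lemma 7(b) yields
$$(t+1)^{1+\tau}V(y_{t+1})\le t^{1+\tau}\max\{V(y_t),K(\xi_t+1/t)^2\}.$$
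Since $V(y_1)\le L\varrho^2$, induction gives
$$t^{1+\tau}V(y_t)\le L\varrho^2+K\max_{s<t}s^{1+\tau}(\xi_s+1/s)^2.$$
The maximum over $2^r\le s<2^{r+1}$ has $L^2$ norm at most $K2^{r\tau}$. Summing over $2^r<t$ bounds the right side by $Kt^\tau$ in $L^2$. As $V(y)\ge\frac\lambda2\|y\|^2$, we conclude that
$$\|y_t\|_{L^4}\le K/\sqrt t.\tag{13}$$
Together with Step 1 and $\phi(y)\le\frac L2\|y\|^2$, this gives $\mathbb E\,\phi(A(\pi^{(t)}-\pi^*))\le K/t$.

**Step 4: the linear part.** By (12), $\delta(\hat e^{(t+1)})\le\xi_t+L\varrho\|y_t\|$. By (13), its $L^4$ norm is at most $K/\sqrt t$. This variable is either zero or at least $\Delta$. So (10) gives $\sum_{s\ge1}\ell_s\le2BG+3K^2/\Delta$. Then (8) and (9) give
$$\mathbb E\,\delta(\pi^{(t)})\le\frac2t\sum_{s\le t}\ell_s+\frac{4BGn}t\le\frac K{\Delta t}.$$
Since $\Delta\le1$, the theorem follows from (11). ∎

### A.3 Technical lemma

**Lemma 7.** *Let $\phi:\mathbb R^d\to\mathbb R$ be $\lambda$-strongly convex with $L$-Lipschitz gradient and minimum $\phi(0)=0$. Let $\mathcal A\subset\mathbb R^d$ be finite. There are a convex function $V$ and a constant $K=K(\lambda,L,\mathcal A)$ such that:*

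*(a) $\phi\le V\le2\phi$;*

*(b) $V(sy)\le s^{1+\lambda/L}V(y)$ for $s\in(0,1]$;*

*(c) if $a\in\mathcal A$, $\gamma,\xi\ge0$ and $\langle\nabla\phi(y),a\rangle\le\xi$, then $V(y+\gamma a)\le\max\{V(y),K(\xi+\gamma)^2\}$.*

*Proof.* If $\mathcal A\subset\{0\}$, take $V=\phi$. Otherwise, let $\mathcal U$ be the finite family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. Define
$$\varrho=\max_{a\in\mathcal A}\|a\|,\qquad\sigma=\min\{\operatorname{dist}(a,U):U\in\mathcal U,\ a\in\mathcal A\setminus U\}>0,$$
$$\Gamma=1+\frac{8L\varrho^2}{\lambda\sigma^2},\qquad\theta_j=1+\frac{\Gamma^j-1}{\Gamma^d}\in[1,2]\quad(0\le j\le d),$$
$$\phi_U(y)=\min_{u\in U}\phi(y+u),\qquad V=\max_{U\in\mathcal U}\theta_{\dim U}\,\phi_U.$$
Each $\phi_U$ is convex, so $V$ is convex.

(a) This follows from $0\le\phi_U\le\phi=\phi_{\{0\}}$.

(b) We have $\langle\nabla\phi(y),y\rangle\ge\phi(y)+\frac\lambda2\|y\|^2\ge(1+\lambda/L)\phi(y)$. Hence $s^{-1-\lambda/L}\phi(sy)$ is nondecreasing in $s$, which is (b) for $\phi$. The property passes to each $\phi_U$ because $U$ is a subspace, and then to $V$.

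(c) Put $x=y+\gamma a$. Let $U$ attain the maximum in $V(x)$, and let $j=\dim U$. Let $z$ minimize $\phi$ on $x+U$, and set $p=\nabla\phi(z)$. Then $p\perp U$, so convexity gives
$$\phi_U(y)\ge\phi_U(x)-\gamma\langle p,a\rangle.$$
If $\langle p,a\rangle\le0$, then $V(x)\le V(y)$ and we are done.

Suppose $\langle p,a\rangle>0$. Then $a\notin U$, so $U'=U+\mathbb Ra\in\mathcal U$ has dimension $j+1$. Put $\zeta=\sqrt{\Gamma^{j-d}\phi(z)}$. We compare $U$ first with $U'$ and then with $\{0\}$.

For $u\in U$ and $s\in\mathbb R$, strong convexity gives
$$\phi(z+u+sa)\ge\phi(z)+s\langle p,a\rangle+\tfrac\lambda2s^2\sigma^2\ge\phi(z)-\frac{\langle p,a\rangle^2}{2\lambda\sigma^2}.$$
Maximality of $U$ gives $\theta_{j+1}\phi_{U'}(x)\le\theta_j\phi(z)$. Therefore
$$\frac{\langle p,a\rangle^2}{2\lambda\sigma^2}\ge\phi(z)-\phi_{U'}(x)\ge\frac{\theta_{j+1}-\theta_j}2\phi(z)=\frac{(\Gamma-1)\zeta^2}2,$$
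that is, $\langle p,a\rangle\ge2\sqrt{2L}\,\varrho\zeta$.

Maximality also gives $\phi(x)\le\theta_j\phi(z)$, so $\phi(x)-\phi(z)\le\zeta^2$. Since $\langle p,x-z\rangle=0$, (7) yields $\|\nabla\phi(x)-p\|\le\sqrt{2L}\,\zeta$. Also $\|\nabla\phi(x)-\nabla\phi(y)\|\le L\varrho\gamma$. Hence
$$\langle p,a\rangle\le\xi+L\varrho^2\gamma+\sqrt{2L}\,\varrho\zeta.$$
The two bounds give $\sqrt{2L}\,\varrho\zeta\le\xi+L\varrho^2\gamma$. Finally,
$$V(x)\le2\Gamma^d\zeta^2\le\frac{\Gamma^d(\xi+L\varrho^2\gamma)^2}{L\varrho^2}.\qquad∎$$

## B Proof of Theorem 2

**Step 1: step sizes.** Fix $i$ and $t\ge1$. Write $c=c_i^{(t)}$, $s=w_i(t+1)$ and $X_i=s/(c+1)$. The identity
$$\frac{\binom tc}{(c+1)\cdots(c+j)}=\frac{\binom{t+j}{c+j}}{(t+1)\cdots(t+j)}$$
gives $\mathbb E[((c+1)\cdots(c+j))^{-1}]\le s^{-j}$ and $\mathbb EX_i=1-(1-w_i)^{t+1}$. Moreover,
$$\frac1{(c+1)^2}\le\frac1{(c+1)(c+2)}\min\Big\{2,\ 1+\frac3{c+3}\Big\}.$$
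Thus $\mathbb EX_i^2\le\min\{2,1+3/s\}$, and $\mathbb E(X_i-1)^2\le3/s+2\exp(-s)\le4/s$. Since $(X-2)_+\le(X-1)^2/4$,
$$w_i\,\mathbb E(X_i-2)_+\le\frac1{t+1}.\tag{14}$$

Next, $(1-X_i)_+\le\min\{1,(|c-w_it|+1)/s\}$ and $\mathbb E(c-w_it)^4\le3s^2+s$. Treating $s<1$ and $s\ge1$ separately gives $\|(1-X_i)_+\|_{L^4}\le5/(2\sqrt s)$. The values of $s$ are spaced by $w_i$ as $t$ varies, so (10) implies
$$\sum_{t\ge1}w_i\,\mathbb E(1-\nu-X_i)_+\le\frac{19}\nu\qquad(\nu>0).\tag{15}$$

**Step 2: progress.** With $g_i$ evaluated at $\pi^{(t)}$, define
$$\gamma_i=\max_{e\in\mathcal E}\langle g_i,e-\pi_i^{(t)}\rangle,\qquad\gamma_i'=\max_{e\in\mathcal E}\langle g_i,e-\hat e_i^{(t+1)}\rangle.$$
Both lie in $[0,2BG_i]$. Concavity gives $\sum_iw_i\gamma_i\ge f(\pi^*)-f(\pi^{(t)})$, and (1) gives $\mathbb E\gamma_i'\le2BD_i/\sqrt{t+1}$.

The squared diameter of $\overline{\mathcal E}$ is at most $2B$. Smoothness in the block of the arriving user therefore yields
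$$(t+1)(R^{(t)}-R^{(t+1)})\ge\sum_i\mathbb E\Big[w_iX_i(\gamma_i-\gamma_i')-\frac{BL_iX_i^2}{t+1}\Big].$$
Because $\gamma_i\ge0$, a small error in the step size costs only a fraction of the progress:
$$X_i(\gamma_i-\gamma_i')\ge(1-\nu)\gamma_i-2\gamma_i'-2BG_i\big[(1-\nu-X_i)_++(X_i-2)_+\big].$$
For $\nu\in(0,1]$, combining these inequalities with (14) gives
$$(t+1)R^{(t+1)}\le\Big(1+\frac\nu t\Big)tR^{(t)}+\sum_i\Big[\frac{4Bw_iD_i}{\sqrt{t+1}}+\frac{2B(L_i+G_i)}{t+1}+2BG_iw_i\mathbb E(1-\nu-X_i)_+\Big].$$

**Step 3: summation.** Fix $T$ and take $\nu=1/(1+\ln T)$, so that $\prod_{t<T}(1+\nu/t)\le\exp(1)$. Using (15) and $R^{(1)}\le2B\sum_iG_i$,
$$TR^{(T)}\le\exp(1)\Big[2B\sum_i(L_i+20G_i)(1+\ln T)+8B\sqrt T\sum_iw_iD_i\Big].\qquad∎$$

## C Proof of Theorem 3

By (4), the function $r(\gamma)=\mathrm{Br}_\varphi(x+\gamma(a-a'),y)$ satisfies $|r'|\le\sqrt{2Cr}$. Hence, within the domain and for $\gamma\ge0$,
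$$\sqrt{\mathrm{Br}_\varphi(x+\gamma(a-a'),y)}\le\sqrt{\mathrm{Br}_\varphi(x,y)}+\gamma\sqrt{C/2}.\tag{16}$$

Write $\mathrm{Br}_i$ for $\mathrm{Br}_{\varphi_i}$. Let $x^*=\sum_iw_iA_i\pi_i^*$ and
$$x_t=\sum_i\hat w_i^{(t)}A_i\pi_i^{(t)}=\frac1t\sum_{s\le t}A_{i^{(s)}}e^{(s)},$$
with $x_0\in\mathcal X$ the initial point. Define $\phi_0=\mathrm{Br}_0(\cdot,x^*)$ and $\phi_i=\mathrm{Br}_i(\cdot,\pi_i^*)$ for $i\ge1$. By (16), $\phi_i\le C_i/2$, so $\delta_i+\phi_i\le M$. Our potential is
$$\Phi_t=t\,\phi_0(x_t)+\sum_{i\ge1}c_i^{(t)}\phi_i(\pi_i^{(t)}).$$

**Step 1: from empirical to true activities.** For every $\pi$,
$$f(\pi^*)-f(\pi)=\sum_iw_i(\delta_i+\phi_i)(\pi_i)+\phi_0\Big(\sum_iw_iA_i\pi_i\Big).$$
At $\pi=\pi^{(t)}$, the argument of $\phi_0$ equals $x_t+\gamma(a-a')$ for some $a,a'\in\mathcal X$, with $\gamma=\frac12\|w-\hat w^{(t)}\|_1\le H_t$. By (16), the last term is at most $2\phi_0(x_t)+C_0H_t^2$. Applying (8) and (9) to the sum gives
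$$tR^{(t)}\le2\,\mathbb E\Phi_t+2\sum_{s\le t}\ell_s+n(2M+C_0).\tag{17}$$

**Step 2: one update.** Write $i=i^{(t+1)}$, $e=e^{(t+1)}$ and $\pi_i=\pi_i^{(t)}$. The plug-in score of $e$ is at least that of $\pi_i^*$. Equivalently,
$$\delta_i(e)+\langle\nabla\phi_i(\pi_i),e-\pi_i^*\rangle+\langle\nabla\phi_0(x_t),A_ie-A_i\pi_i^*\rangle\le0.\tag{18}$$
By (16), $\mathrm{Br}_0(x_{t+1},x_t)\le C_0/(2(t+1)^2)$. Also $\phi_0(x_t)+\langle\nabla\phi_0(x_t),x^*-x_t\rangle=-\mathrm{Br}_0(x^*,x_t)$. Together these give
$$(t+1)\phi_0(x_{t+1})-t\phi_0(x_t)\le-\mathrm{Br}_0(x^*,x_t)+\langle\nabla\phi_0(x_t),A_ie-x^*\rangle+\frac{C_0}{2(t+1)}.$$
The same calculation applies to $\phi_i$, with $c_i^{(t)}$ in place of $t$. Adding the two and using (18),
$$\Phi_{t+1}+\delta_i(e)\le\Phi_t-\mathrm{Br}_i(\pi_i^*,\pi_i)-\mathrm{Br}_0(x^*,x_t)+Z_{t+1}+\frac{C_i}{2(c_i^{(t)}+1)}+\frac{C_0}{2(t+1)}.\tag{19}$$
Here $Z_{t+1}=\langle\nabla\phi_0(x_t),A_i\pi_i^*-x^*\rangle$ has conditional mean zero. Summing over time,
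$$\Phi_t+\sum_{s\le t}\delta_{i^{(s)}}(e^{(s)})\le\frac C2(1+\ln t)+Y_t,\qquad Y_t:=\sum_{s=0}^{t-1}\big(Z_{s+1}-\mathrm{Br}_0(x^*,x_s)\big).\tag{20}$$
Since $\mathbb EY_t\le0$, (17) and (20) prove (5). For (6), we may assume $C,M>0$.

**Step 3: a bounded potential.** Let $W_t=\phi_0(x_t)+\sum_iw_i\phi_i(\pi_i^{(t)})$. The exchanged form of (9) gives $\mathbb EW_t\ge\mathbb E\Phi_t/(2t)-nM/t$. Take expectations in (19), using symmetry and $\mathbb E[w_i/(c_i^{(t)}+1)]\le1/(t+1)$. For $t\ge1$,
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\kappa\,\mathbb EW_t+\frac C{2t}\le\Big(1-\frac\kappa{2t}\Big)\mathbb E\Phi_t+\frac\kappa{2t}\Big(2nM+\frac C\kappa\Big).$$
As $\Phi_1\le C/2$, induction gives $\mathbb E\Phi_t\le2nM+C/\kappa$.

**Step 4: summable gaps.** By (4), given the past, $Z_{s+1}$ lies in an interval of squared length at most $2C\,\mathrm{Br}_0(x^*,x_s)$. Hoeffding's lemma shows that $\exp(4Y_t/C)$ is a supermartingale. Thus (20) implies
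$$\Pr(\Phi_t\ge u)\le t^2\exp(2-4u/C).$$

Suppose the ranking at time $t+1$ has $\delta_i(e)>0$. Then $w_i\ge\Delta/M$. For any such user, Chernoff's bound gives $\Pr(c_i^{(t)}<w_it/2)\le\exp(-\Delta t/(8M))$. If instead $c_i^{(t)}\ge w_it/2$, then (18) and (4) give
$$\frac\Delta{w_i}\le\delta_i(e)\le\sqrt{2C_i\phi_i(\pi_i)}+\sqrt{2C_0\phi_0(x_t)}\le\sqrt{\frac{4C\Phi_t}{w_it}},$$
which forces $\Phi_t\ge\Delta^2t/(4C)$.

Put $\Lambda=2+(C+8M)/\Delta$. Combining the two cases, and using $\exp(-x)\le24/x^4$,
$$\ell_{t+1}\le9Mt^2\exp(-t/\Lambda^2)\le216M\Lambda^8/t^2.$$
Use (20) up to time $\lceil\Lambda^8\rceil$ and this bound afterwards. We obtain $\sum_s\ell_s=O(C\ln\Lambda+M)$. Inserting this and Step 3 in (17) proves (6). ∎

## D Proof of Proposition 4

### D.1 Curvature and approximate gradients

For two-sided fairness, take $A\pi=(u,v)$. On $[0,B]$, $\psi_\alpha''$ is continuous and negative. Continue $\psi_\alpha$ beyond each endpoint by its quadratic Taylor polynomial. This gives the required $h$.

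The other two objectives are linear functions minus positive multiples of terms $\sqrt{\eta+\|y\|^2}$, with each $y$ affine in $\pi$. Let $A$ stack the linear parts of these $y$. Choose $r$ larger than every feasible $\|y\|$, and add $(\|y\|-r)_+^2$ to each term. This leaves $f$ unchanged on $\Pi$. Each modified term has Lipschitz gradient and is strongly convex: the square root supplies the curvature for $\|y\|\le2r$, and the added term supplies it elsewhere.

In all three cases, $g_{w',i}(\pi)$ is Lipschitz in $w'$ near $w$, uniformly in $\pi\in\Pi$. Since also $\varepsilon_t\le1$, we have $\varepsilon_t\le K\|\hat w^{(t-1)}-w\|$ for $t\ge2$. The martingale bound in Step 1 of App. A.2 now gives (3). For balanced exposure, [1] adds one to the group count. Near $w$ this changes the scores by $O(1/t)$, so (3) holds for that version too.

### D.2 Two-sided fairness

Let $\mathcal V=\{v\in[0,1]^m:\|v\|_1\le B\}$, whose squared diameter is at most $2B$. Take $\mathcal X=\mathcal V$, $A_i=\mathrm{id}$, $\varphi_i=\psi_{\alpha_1}(\langle\mu_i,\cdot\rangle)$ and $\varphi_0(v)=\frac\beta m\sum_j\psi_{\alpha_2}(v_j)$.

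Extend $\psi_\alpha$ linearly to negative arguments. Then (7) gives the stated $C_i$ and $C_0$. The ratio of the minimum to the maximum of $|\psi_\alpha''|$ on $[0,B]$ is $(1+B/\eta)^{\alpha-2}$, which gives $\kappa$.

### D.3 Quality-weighted exposure

The penalty need not be jointly convex in $(v,q)$. We add a function of $q$ alone, and cancel it with $\rho$. Take $\varphi_i=\langle\mu_i,\cdot\rangle$, $A_i\pi_i=(\pi_i,\mu_i)$, $\mathcal X=\mathcal V\times[0,1]^m$ and
$$\varphi_0(v,q)=-\beta\big[P(y)+\tfrac J2\|q\|^2\big],\qquad y=\bar qv-Bq,\qquad P(y)=\sqrt{\eta+\|y\|^2/m}.$$
Set $\lambda_+=1/(m\sqrt\eta)$, $\lambda_-=\lambda_+/\chi$ and $J=24mB^2\lambda_+\chi$.

On $\mathcal X$ we have $|y_j|\le B$ and $\|y\|\le\|y\|_1\le2mB\bar q$. Therefore
$$\lambda_-I\preceq\nabla^2P(y)\preceq\lambda_+I,\qquad\|\nabla P(y)\|\le2mB\lambda_+\bar q.$$
The second derivative of $-\varphi_0/\beta$ in a direction $(\dot v,\dot q)$ is
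$$S=\langle\dot y,\nabla^2P\,\dot y\rangle+2\dot{\bar q}\langle\nabla P,\dot v\rangle+J\|\dot q\|^2,\qquad\dot y=\bar q\dot v+\dot{\bar q}v-B\dot q.$$
Put $a=\bar q\|\dot v\|$ and $r=\|\dot q\|$. Since $|\dot{\bar q}|\le r/\sqrt m$, we have $\|\dot y-\bar q\dot v\|\le2Br$. Hence
$$\tfrac12a^2-4B^2r^2\le\|\dot y\|^2\le2a^2+8B^2r^2,$$
$$|2\dot{\bar q}\langle\nabla P,\dot v\rangle|\le4\sqrt mB\lambda_+ar\le\tfrac14\lambda_-a^2+\tfrac23Jr^2.$$
With $Q=\frac14\lambda_-a^2+\frac16Jr^2$, it follows that
$$Q\le S\le\tfrac94\lambda_+a^2+2Jr^2\le12\chi Q.$$
In particular, $\varphi_0$ is concave. For directions in $\mathcal X-\mathcal X$, we have $a^2\le2B^2$ and $r^2\le m$, so $S\le3mJ$.

Along the segment $x'+s(x-x')$, the quantity $\bar q$ is affine and nonnegative. Direct integration then gives $\int_0^1Q\,ds\le4\int_0^1(1-s)Q\,ds$. Consequently,
$$\mathrm{Br}_0(x,x')+\mathrm{Br}_0(x',x)=\beta\int_0^1S\,ds\le48\chi\beta\int_0^1(1-s)S\,ds=48\chi\,\mathrm{Br}_0(x,x').$$
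This proves symmetry. By Cauchy-Schwarz for the integrated Hessian, the left side of (4) is at most $3\beta mJ\cdot48\chi\,\mathrm{Br}_0(x,x')$. So $C_0=72\beta mJ\chi$, which is the stated value. ∎

## E Proof of Theorem 6

Both parts use Le Cam's two-point method, with $k=b_1=1$ and $w=(p,1-p)$. Suppose $p,p'\in[\frac14,\frac34]$ and $|p-p'|\le1/(4\sqrt s)$. The laws of the first $s$ arrivals have Kullback-Leibler divergence at most $\frac{16}3s(p-p')^2\le\frac13$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So for nonnegative functions $Z,Z'$ of the first $s$ rounds,
$$Z+Z'\ge c\ \text{ pointwise}\quad\Longrightarrow\quad\mathbb E_pZ+\mathbb E_{p'}Z'\ge c/2.\tag{21}$$

### E.1 Aggregative objectives

Give item $j\in[3N]$ the attribute $z_j=j/(8N)$ and the value $\mu_{ij}=1-z_j^2$. Let
$$f_w(\pi)=\sum_iw_iu_i-(\langle z,v\rangle-w_1)^2.$$
This objective is curved. It is aggregative with $A_i\pi_i=\langle z,\pi_i\rangle-\mathbf 1\{i=1\}$ and $\varphi_0(x)=-x^2$ on $[-1,1]$. These choices give $C=8$, $\kappa=1$ and $G\le2$.

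Consider $p_l=(N+l)/(4N)$ for $0\le l<2N$. At the policy that always shows item $N+l$, the normalized gradient has entries $1-z_j^2+p_lz_j$. They are maximal at $j=N+l$, so this policy is optimal. Item $j$ has gap $(z_j-p_l/2)^2$, and therefore $\Delta\ge(16N)^{-2}$. Concavity, (8) and $w_i\ge\frac14$ give, under $p_l$,
$$R^{(t)}\ge\frac1{4t}\sum_{s\le t}\ell_s(l).$$

Fix $s\le N^2$ and put $r=\lfloor N/\sqrt s\rfloor$. For $0\le l<N$, the difference $p_{l+r}-p_l$ lies between $1/(8\sqrt s)$ and $1/(4\sqrt s)$. The two gaps of any item sum to at least $(p_{l+r}-p_l)^2/8\ge1/(512s)$. By (21),
$$\ell_s(l)+\ell_s(l+r)\ge\frac1{1024s}.$$
Each index occurs in at most two of these $N$ pairs. So the average of $\ell_s(l)$ over all $2N$ indices is at least $1/(4096s)$. Hence some $l$ satisfies
$$\sum_{s\le\min\{T,N^2\}}\ell_s(l)\ge2^{-12}\ln(1+\min\{T,N^2\}).$$
Later terms are nonnegative, which proves (a).

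### E.2 Balanced exposure

Take the groups $\{1\}$ and $\{2\}$, with $\mu_1=(1,0)$, $\mu_2=(0,1)$, $\beta=2$ and $\eta=1$. Put $y_i=\pi_{i1}$, $x=y_1-y_2$ and $\epsilon=1/(8\sqrt t)$. For $p=\frac12\pm\epsilon$, the objectives are
$$f_+=\tfrac12+\epsilon(2y_1-1)+\Psi(x),\qquad f_-=\tfrac12+\epsilon(1-2y_2)+\Psi(x),$$
where $\Psi(x)=(\frac12-\epsilon)x-2\sqrt{1+x^2/2}$.

On $[-1,1]$ we have $\Psi''\le-\frac12$, and $\Psi'(0)>0>\Psi'(5/8)$. So $\Psi$ is maximized at some $x^*\in(0,5/8)$. The optima of $f_+$ and $f_-$ are $(y_1,y_2)=(1,1-x^*)$ and $(x^*,0)$, respectively. In both cases $\Delta=2\epsilon$.

At any $\pi$, the two suboptimalities sum to at least
$$2\epsilon(1-x)+\tfrac12(x-x^*)^2\ge2\epsilon(1-x^*)-2\epsilon^2\ge\epsilon/2.$$
By (21), one of the two regrets is at least $\epsilon/8=1/(64\sqrt t)$. This proves (b). ∎
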